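# Counting the Local Minimizers of Sampled Gap Functions for Stochastic Vector Variational Inequalities, with an Application

Claude

*Autonomous unpublished manuscript*

We study the sample average approximation of the expected regularized gap function of a stochastic vector variational inequality. The feasible set is a polyhedron, the mappings are affine, and their coefficients have a continuous density with compact support. We prove that, near each nondegenerate interior critical point of the true objective, the number of strict local minimizers of the approximation converges in distribution. The limit is described by a Poisson process of hyperplanes. The mean tends to $\det A/|\det H|$ if $A$ is positive definite and to zero otherwise, where $A$ is the expectation of the Hessian and $H$ is the Hessian of the expectation. As an application, we find the limiting expected numbers of Lloyd-stable and Hartigan-stable partitions in $k$-means clustering, for a positive continuous density on a convex body whose centroidal configurations are nondegenerate.

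## 1. Introduction

Vector variational inequalities (VVIs) go back to Giannessi (see [1]) and describe equilibria with competing criteria. Building on Fukushima's regularized gap function [2], Ma, Huang, Wu, and O'Regan [3] studied a gap function $\psi$ obtained by minimizing over the weights of the criteria. They showed that every stationary point of $\psi$ solves the VVI when the Jacobians are positive definite. For random affine data, they followed the expected residual approach of [4] and minimized $\Theta=\mathbb E\psi$. They proved that accumulation points of global minimizers of the sample average approximation (SAA) $\Theta_N$ minimize $\Theta$.

These two results do not combine. The first says that a local method suffices for one scenario, whereas the second requires a global minimizer of a nonsmooth, nonconvex sum. One would like to know how many points can trap a local method applied to $\Theta_N$, and where they lie.

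Convergence results for related residual models are given in [5, 6], and the consistency of stationary points in nonsmooth SAA is examined in [7–9]. For smooth losses, Mei, Bai, and Montanari [10] showed that nondegenerate critical points of the true objective correspond one to one to empirical critical points of the same index. Wang, Díaz, and Jiang [11] showed that a benign landscape need not survive sampling when the loss is nonsmooth. A limit law for the number of local optima is known for the Cauchy likelihood [12], where the extra optima are caused by outliers.

In this paper we find the exact replacement of the one-to-one correspondence for the gap function of [3]. Suppose that the feasible set is polyhedral and that the affine data have a continuous, compactly supported density. At a nondegenerate interior critical point $x^*$ of $\Theta$, put
$$A=\mathbb E\,\nabla_x^2\psi(x^*,\omega),\qquad H=\nabla^2\Theta(x^*).$$
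These matrices can differ, because $\psi$ has kinks. If $A$ is positive definite, the number $Z_N$ of strict local minimizers of $\Theta_N$ near $x^*$ has an explicit limit law, and
$$\lim_{N\to\infty}\mathbb EZ_N=\frac{\det A}{|\det H|}. \tag{1}$$
Otherwise $\mathbb EZ_N\to0$. Formula (1) holds whatever the signature of $H$. With two strongly monotone criteria in $\mathbb R^n$, $n\ge2$, its value can be about $2^n$ at a local maximizer of $\Theta$. The dimension and the number of criteria are fixed throughout, and boundary or degenerate critical points are not treated.

The proof rests on a general theorem that also covers $k$-means clustering. For example, the expected number of Lloyd-stable partitions of a uniform sample from an interval tends to $4^{k-1}/k$. To our knowledge these limits are new. The surface term $A-H$ appears, for $k$-means, in Pollard's central limit theorem [13]. Our counting tool is the Kac–Rice formula [14], which is applied to empirical risks in [11, 15]. That Hartigan's method has no more stable partitions than Lloyd's was shown in [16]; we compute the limiting reduction.

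Section 2 collects notation and known facts. Section 3 proves the general limit theorem, Section 4 applies it to stochastic VVIs, and Section 5 treats clustering.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, $\mathcal H^{m-1}$ for surface measure in $\mathbb R^m$, and $C,c$ for positive constants independent of the sample size. For a symmetric matrix $A$, let $\det_+A=\det A$ if $A\succeq0$ and $\det_+A=0$ otherwise. This function is continuous.

Let $K=\{y\in\mathbb R^n:\langle\nu_l,y\rangle\le b_l\ \text{for all } l\}$, with $\nu_l\ne0$, be a polyhedron with nonempty interior. The case $K=\mathbb R^n$ is allowed. Let $F_j(x)=M_jx+Q_j$ for $j=1,\dots,p$, and identify the scenario $\omega$ with $(M_j,Q_j)_j\in\mathbb R^m$. The VVI asks for $x\in K$ such that
$$(\langle F_1(x),y-x\rangle,\dots,\langle F_p(x),y-x\rangle)\notin-\operatorname{int}\mathbb R^p_+\qquad\text{for all }y\in K.$$
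Let $B$ be the unit simplex in $\mathbb R^p$, let $F_\xi=\sum_j\xi_jF_j=M_\xi x+Q_\xi$, and let $G$ be symmetric positive definite. The gap function of [3] is
$$\psi(x,\omega)=\min_{\xi\in B}\varphi_\xi(x,\omega),\qquad \varphi_\xi=\max_{y\in K}\Big\{\langle F_\xi(x),x-y\rangle-\tfrac12\langle x-y,G(x-y)\rangle\Big\}. \tag{2}$$
The maximizer $y_\xi$ is Lipschitz in $x$, and [2] gives
$$\nabla_x\varphi_\xi=F_\xi(x)+(M_\xi^T-G)(x-y_\xi). \tag{3}$$
By the minimax theorem and strong concavity in $y$, all optimal weights have the same maximizer $y$, which is continuous in $(x,\omega)$. Put $d=x-y$. Every optimal weight is supported on the set $\mathcal T$ of indices minimizing $\langle F_j(x),d\rangle$. By Danskin's theorem, $\psi$ is differentiable where the optimal weight is unique, and jointly $C^1$ on any open set of such points.

A function is *$\Lambda$-semiconcave* if subtracting $\frac\Lambda2|x|^2$ makes it concave. At a local minimizer of a sum of semiconcave functions, every term is differentiable, since their superdifferentials add up to $\{0\}$.

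**Lemma 1** (see [17, 18]).

(i) *For a fixed number of free and quantified variables, consider $s$ polynomials of degree at most $D$. The number of their sign patterns, and the number of connected components of any set defined from them by a first-order formula, are bounded by a polynomial in $s$ and $D$.*

(ii) *If $r\le\delta$, the $r$-neighborhood of the zero set of a nonzero polynomial on $\mathbb R^m$ meets a ball of radius $\delta$ in volume at most $Cr\delta^{m-1}$. Here $C$ depends only on $m$ and the degree.*

(iii) *A bounded semialgebraic set of dimension at most $m-2$ can be covered by $C\delta^{2-m}$ balls of radius $\delta\le1$.*

**Lemma 2.**

(i) *Let $\omega_1,\dots,\omega_N$ be i.i.d., and let $q$ range over a semialgebraic family of functions with $|q|\le\bar q$. Then*
$$\mathbb E\sup_q\Big|\sum_i\big(q(\omega_i)-\mathbb Eq\big)\Big|\le C(N\,\mathbb E\bar q^2)^{1/2},$$
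*where $C$ depends only on the complexity of the family.*

(ii) *Consider a triangular array of vectors in $\mathbb R^n$, i.i.d. within each row, with uniformly bounded supports and densities. A sum of $N$ terms has density at most $CN^{-n/2}$. If the covariances converge, the density of the centered sum divided by $\sqrt N$ converges uniformly to the corresponding Gaussian density.*

Part (i) follows from [19, Theorems 2.6.7 and 2.14.1], because the family is VC-subgraph. Part (ii) is the classical local limit theorem. Its Fourier proof applies to arrays because the characteristic functions are bounded in $L^2$ and bounded pointwise by $e^{-c\min(|t|^2,1)}$.

## 3. A Limit Law for the Number of Local Minimizers

Let $U\subset\mathbb R^n$ be an open ball with center $x^*$, and let $f:U\times\mathbb R^m\to\mathbb R$ be continuous. Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d. with a bounded density $\pi$ and compact support $\Omega$. Put
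$$\Theta(x)=\mathbb Ef(x,\omega),\qquad \Theta_N(x)=\frac1N\sum_{i=1}^Nf(x,\omega_i).$$
Write $g=\nabla_xf$ and $J=\nabla_x^2f$, the latter at points near which $f(\cdot,\omega)$ is $C^2$. We call $x$ a *kink* of $\omega$ if $f(\cdot,\omega)$ is not differentiable at $x$. We call $(x,\omega)$ *regular* if $f$ is jointly $C^2$ near it. We use four conditions.

**(A1)** The domain is a finite union of semialgebraic sets, on each of which $f$ is a rational function with nonvanishing denominator. For $\omega\in\Omega$, $f(\cdot,\omega)$ is $\Lambda$-Lipschitz and $\Lambda$-semiconcave.

**(A2)** The pair $(x^*,\omega)$ is almost surely regular. For $x$ near $x^*$ and all large $t$,
$$P\Big(\sup_{|x'-x|<1/t}|J(x',\omega)|>t\Big)\le Ct^{-3/2}.$$

**(A3)** There are zero sets $\Sigma_x\subset\mathbb R^m$ of nonzero polynomials of bounded degree, and a closed semialgebraic set $\Sigma^0$ of dimension at most $m-2$, with the following properties.

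- If $x'$ is a kink of $\omega\in\Omega$, then $\operatorname{dist}(\omega,\Sigma_x)\le C|x-x'|$.
- The density $\pi$ is continuous at $\mathcal H^{m-1}$-almost every point of $\Sigma_{x^*}$.
- If $\omega_0\in\Omega\setminus\Sigma^0$, some neighborhood of $(x^*,\omega_0)$ either contains no kinks or carries a smooth function $h$ such that $\nabla_\omega h\ne0$, $\{h(x^*,\cdot)=0\}\subset\Sigma_{x^*}$, and $f$ is $C^1$ up to the boundary on each side of $\{h=0\}$.

**(A4)** There are distinct $\omega^1,\dots,\omega^\ell\in\Omega\setminus\Sigma_{x^*}$ such that each $(x^*,\omega^l)$ is regular and the ranges of $\partial_\omega g(x^*,\omega^l)$ span $\mathbb R^n$.

Let $\Sigma'$ be the set of $\omega\in\Omega\setminus\Sigma^0$ that have a kink at $x^*$. At such a point, the joint gradient of $f$ jumps by a vector $\pm(v,v')\in\mathbb R^n\times\mathbb R^m$ parallel to $\nabla h$. Define a symmetric measure $\Pi$ on $\mathbb R^n$ and two matrices by
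$$\Pi=\int_{\Sigma'}(\delta_v+\delta_{-v})\frac{\pi}{|v'|}\,d\mathcal H^{m-1},\qquad A=\mathbb EJ(x^*,\omega),\qquad H=A-\frac12\int vv^T\,\Pi(dv). \tag{4}$$

**Lemma 3.** *Under (A1)–(A3), $A$ exists, $\int|v|\,d\Pi<\infty$, and*
$$\nabla\Theta(x')-\nabla\Theta(x)=H(x'-x)+o(|x'-x|)\qquad\text{as }x,x'\to x^*. \tag{5}$$

*Proof.* A fixed point is almost surely not a kink, so $\nabla\Theta=\mathbb Eg$. Fix $M>1$ and $\delta>0$. Let $x\to x^*$ and $r\downarrow0$, and let $O$ be the open ball of radius $Mr$ about $x$. We record three facts, which will also be used later.

*(a) Hessians.* Put $J^*=\sup_O|J|$ and $\Delta=\sup_O|J-J(x^*,\omega)|$. By (A2), $J(x^*,\omega)$ is integrable and $\Delta\to0$ almost surely. Moreover, $P(J^*>t)\le Ct^{-3/2}$ for $t\le1/(Mr)$. Uniform integrability gives
$$P\big(J^*>1/(Mr)\big)=o(r),\qquad \mathbb E\big[\Delta\,1_{\{J^*\le1/(Mr)\}}\big]\to0. \tag{6}$$
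If $\omega$ has no kink in $O$, then $g(\cdot,\omega)$ is continuous and semialgebraic there. Hence $x'\mapsto g(x',\omega)-J(x^*,\omega)x'$ is $\Delta$-Lipschitz on $O$.

*(b) Exceptional scenarios.* By (A3) and Lemma 1, the probability of a kink in $O$ is at most $CMr$. Call $\omega$ *exceptional* if it has a kink in $O$ and $\operatorname{dist}(\omega,\Sigma^0)<\delta$. The same lemma bounds the probability of this event by $CM\delta r$.

*(c) The other kinks.* Cover $\{\omega\in\Omega:\operatorname{dist}(\omega,\Sigma^0)\ge\delta\}$ by finitely many nonoverlapping cubes, each within a neighborhood from (A3). Choose them so that their boundaries meet $\Sigma_{x^*}$ in $\mathcal H^{m-1}$-null sets. In a cube that carries a function $h$, put $s=h(x,\omega)/r$. Let $\mathcal D$ be the set of $\omega$ in these cubes with $|s|\le1+M\max|\nabla_xh|$. Every nonexceptional scenario with a kink in $O$ belongs to $\mathcal D$.

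Using $h$ as a coordinate, we see that $r^{-1}$ times the law of $(\omega,s)$ on $\mathcal D$ converges weakly to
$$\frac{\pi}{|\nabla_\omega h|}\,\mathcal H^{m-1}\big|_{\{h(x^*,\cdot)=0\}}\otimes ds \tag{7}$$
on the same range of $s$. In passing from $h<0$ to $h>0$, the gradient of $f$ jumps by $-a\nabla h$. By semiconcavity, $a\ge0$ where $\nabla_xh\ne0$. Put $v=-\operatorname{sign}(s)\,a\nabla_xh$ and $t=a|s|$.

Uniformly in $|u|<M$, the increment $g(x+ru,\omega)-g(x,\omega)$ is $o(1)$ on the side containing $x$, and $-v+o(1)$ on the other side. The dividing surface tends to $\{u:s+\langle\nabla_xh,u\rangle=0\}$, which is $\{\langle v,u\rangle=t\}$ if $v\ne0$. On $\{v\ne0\}$, the image of (7) in the variables $(v,t)$ is $\Pi_\delta(dv)\,dt$, on a range that includes $0<t\le M|v|$. Here $\Pi_\delta$ is the part of $\Pi$ that comes from the cubes.

The first bound in (b) now gives $\int|v|\,d\Pi_\delta\le C$, hence $\int|v|\,d\Pi<\infty$. Since $g$ is bounded, (a)–(c) yield, for unit vectors $u$,
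$$\frac{\nabla\Theta(x+ru)-\nabla\Theta(x)}r=Au-\int v\,\langle v,u\rangle_+\,d\Pi_\delta+O(\delta)+o(1).$$
Letting $\delta\to0$ and using the symmetry of $\Pi$ proves (5). □

For the rest of this section, assume (A1)–(A4), $\nabla\Theta(x^*)=0$, and $\det H\ne0$. Let $X$ be a sufficiently small open ball centered at $x^*$. By (5),
$$|\nabla\Theta(x')-\nabla\Theta(x)|\ge c|x'-x|\qquad(x,x'\in X). \tag{8}$$
The next estimate uses the peeling argument of [20].

**Lemma 4.** *Let $x\in X$, $N'\le N$, $M\ge1$, and $\varepsilon>0$. Outside an event of probability at most $C\varepsilon^{-1}M^{-1/2}$,*
$$\Big|\sum_{i\le N'}\big[g(x',\omega_i)-g(x,\omega_i)-\nabla\Theta(x')+\nabla\Theta(x)\big]\Big|\le\varepsilon N|x'-x|$$
*for all $x'\in X$ with $|x'-x|\ge M/N$ at which the gradients exist.*

*Proof.* The function
$$q(u)=\tfrac\Lambda2|u|^2-f(x+u,\omega)+f(x,\omega)+\langle g(x,\omega),u\rangle$$
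is convex and nonnegative. On $|u|\le2r$, it is at most the sum $q^*$ of its values at the $2n$ points on the coordinate axes at distance $2\sqrt n\,r$ from the origin. Thus $|\nabla q|\le q^*/r$ on $|u|\le r$, and $\mathbb Eq^*\le Cr^2$ by (5).

The increments $g(x+u,\cdot)-g(x,\cdot)$ with $|u|\le r$, set to zero where undefined, therefore have a bounded envelope of mean at most $Cr$. By Lemma 2(i), the supremum of their centered sums has mean at most $C\sqrt{Nr}$. Apply Markov's inequality on each shell $r/2\le|u|\le r$, with $r=2^jM/N$, and sum over $j\ge1$. □

Let $\mathcal M_N$ be the set of strict local minimizers of $\Theta_N$ in $X$, and let $Z_N=|\mathcal M_N|$. By (A1) and Lemma 1(i), $\Theta_N$ has polynomially many rational pieces, each of degree $O(N)$. Strict local minimizers form a countable set defined by a first-order formula. A second use of Lemma 1(i) therefore gives
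$$Z_N\le CN^C. \tag{9}$$

Choose small disjoint open cubes $\Omega_l\ni\omega^l$ whose closures miss $\Sigma_{x^*}$. By (A4), we may arrange that $X\times\Omega_l$ consists of regular points and that
$$(\omega_1,\dots,\omega_\ell)\mapsto\sum_lg(x,\omega_l) \tag{10}$$
has, on $\prod_l\Omega_l$, an $n\times n$ Jacobian submatrix uniformly close to a fixed invertible matrix. Conditionally on $\omega_l\in\Omega_l$ for all $l$, the sum (10) then has a density that is bounded uniformly in $x\in X$.

Split the sample into two halves, and put $\theta=\frac14\min_lP(\Omega_l)$. Let $\mathcal G_N$ be the event that each half has at least $\theta N$ members in every $\Omega_l$. Then $P(\mathcal G_N^c)\le Ce^{-cN}$. Let $\phi$ be the centered Gaussian density with the covariance of $g(x^*,\omega)$, which is nonsingular by (A4).

**Lemma 5.** *Almost surely on $\mathcal G_N$, every local minimizer of $\Theta_N$ in $X$ is strict. Write $x=x^*+z/\sqrt N\in X$. There are measures $\rho_{N,z}$, carried by the samples in $\mathcal G_N$ with $\nabla\Theta_N(x)=0$, such that*
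$$\mathbb E\Big[1_{\mathcal G_N}\sum_{x\in\mathcal M_N}\Xi(x)\Big]=\iint\Xi(x)\,{\det}_+\nabla^2\Theta_N(x)\,d\rho_{N,z}\,dz \tag{11}$$
*for every measurable $\Xi\ge0$ depending on $x$ and the sample. For almost every $z$:*

(i) *$\rho_{N,z}(\mathcal E)\le CP(\mathcal E)$ for every event $\mathcal E$ determined by one half of the sample;*

(ii) *the total mass of $\rho_{N,z}$ is at most $Ce^{-c|z|^2}$;*

(iii) *with $\mathcal D$ as above and $r=1/N$, we have $\rho_{N,z}(\mathcal E)-\phi(Hz)P(\mathcal E)\to0$, uniformly over events determined by the sample points that fall in $\mathcal D$.*

*Proof.* Consider the pairs of a point $x\in X$ and a sample in $\mathcal G_N$ such that all $g(x,\omega_i)$ exist and sum to zero. If some $(x,\omega_i)$ is not regular, that pair ranges over a semialgebraic set of dimension less than $n+m$. By (10), the remaining sample points satisfy $n$ independent equations. Such configurations have total dimension less than $mN$, so they occur with probability zero.

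The other configurations form a $C^1$ manifold of dimension $mN$. Apply Sard's theorem to its projection onto the sample space. It follows that all these critical points are almost surely nondegenerate, which proves the first claim.

Now apply the coarea formula to the two projections of this manifold; this is the Kac–Rice formula in the form of [21, Section 13.2]. Substituting $x=x^*+z/\sqrt N$ gives (11). Here $\rho_{N,z}$ is surface measure on $\{\sum_ig(x,\omega_i)=0\}$, multiplied by $N^{n/2}\prod_i\pi(\omega_i)$ and divided by the normal Jacobian of the sum with respect to the sample. We discard the null set of $z$ for which $(x,\omega)$ fails to be almost surely regular for some $N$. Then $\rho_{N,z}(\mathcal E)$ is the density at zero of $N^{-1/2}\sum_ig(x,\omega_i)$ on $\mathcal E\cap\mathcal G_N$. It can be computed by first integrating over any tuples of the form (10).

For (i), condition on which members of the other half lie in which $\Omega_l$. Form $\lfloor\theta N\rfloor$ tuples from them, and condition on all remaining sample points. By Lemma 2(ii), the normalized sum over the tuples has density at most $C$.

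For (ii), suppose that the full sum vanishes. By (8), the sum over one half differs from its mean by at least $c\sqrt N|z|$. Apply (i) and Hoeffding's inequality.

For (iii), note that $P(\mathcal D)=O(1/N)$ and that $\mathcal D$ eventually misses every $\Omega_l$. Condition on the indices and values of the sample points in $\mathcal D$, and suppose that their number is bounded. The other points are i.i.d., and the conditioning changes the mean of $g$ by $O(1/N)$. By (5), the normalized sum converges in law to a Gaussian with density $\phi(\cdot-Hz)$, and the probability of $\mathcal G_N$ tends to one.

Given $\mathcal G_N$, this sum consists of the tuple part and an independent remainder. Move the mean of the tuple part to the remainder. The density of the tuple part then converges uniformly by Lemma 2(ii). The remainder converges in law, as is seen by dividing characteristic functions. Hence the conditional density at zero tends to $\phi(Hz)$, uniformly in the conditioning data. This density is always bounded, and the number of sample points in $\mathcal D$ is tight, so (iii) follows. □

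We now describe the limit. Let $\{(v_l,t_l)\}$ be a Poisson process on $\mathbb R^n\times(0,\infty)$ with intensity $\Pi(dv)\,dt$, and set
$$\Phi(u)=\tfrac12\langle u,Au\rangle-\sum_l(\langle v_l,u\rangle-t_l)_+ . \tag{12}$$
The sum is locally finite by Lemma 3. When $A\succ0$, let $Z^0$ be the number of local minimizers of $\Phi$. The origin is one of them.

**Theorem 6.** *Assume (A1)–(A4), $\nabla\Theta(x^*)=0$, and $\det H\ne0$. For every sufficiently small open ball $X$ centered at $x^*$, the following hold.*

(i) *$\mathbb EZ_N\to\kappa:=\det_+A/|\det H|$.*

(ii) *The diameter of $\mathcal M_N$ is $O_P(1/N)$.*

(iii) *If $A\succ0$, then $Z^0$ is almost surely finite, and $Z_N$ converges in distribution to a variable $Z$ with*
$$P(Z=k)=\frac\kappa k\,P(Z^0=k),\qquad k\ge1. \tag{13}$$

*Proof.* By (9), the event $\mathcal G_N^c$ is negligible, even in expectation. Fix $z$, and take $x=x^*+z/\sqrt N$ and $r=1/N$ in the proof of Lemma 3. By (6) and the integrability of $J(x^*,\omega)$, the quantities
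$$\frac1N\sum_i\Delta(\omega_i),\qquad\frac1N\sum_i\big(J(x^*,\omega_i)-A\big),\qquad\frac1N\max_i|J(x^*,\omega_i)| \tag{14}$$
tend to zero in probability for each half of the sample. By Lemma 5(i), they tend to zero in $\rho_{N,z}$-measure for the whole sample.

In particular, $\nabla^2\Theta_N(x)\to A$ in that measure. Semiconcavity gives $\det_+\nabla^2\Theta_N\le\Lambda^n$. Lemma 5 and dominated convergence yield
$$\mathbb EZ_N\to{\det}_+A\int\phi(Hz)\,dz=\kappa,$$
which is (i).

Suppose that the gradient of $\Theta_N$ vanishes at $x$ and at some $x'\in X$ with $|x'-x|\ge M/N$. By (8), one half of the sample violates the inequality of Lemma 4 with $\varepsilon=c/3$. Hence
$$\rho_{N,z}(\text{such an }x'\text{ exists})\le C\min\{M^{-1/2},e^{-c|z|^2}\}. \tag{15}$$
Inserting this bound in (11) proves (ii).

For (iii), we count the zeros of $Y_N(u)=N\nabla\Theta_N(x+u/N)$ in $|u|<M$. Under $\rho_{N,z}$,
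$$Y_N(u)=\sum_i\big[g(x+u/N,\omega_i)-g(x,\omega_i)\big].$$
By (b) and Lemma 5(i), samples that contain an exceptional point have measure at most $CM\delta$. Discard them. By (a), (14), and the tightness of the number of points in $\mathcal D$, the points outside $\mathcal D$ contribute $Au$ plus a function that vanishes at zero and has Lipschitz constant $o(1)$.

By (c) and Lemma 5(iii), under the normalized measure, the points in $\mathcal D$ converge in law to a finite Poisson process with intensity (7). Each contributes $o(1)$ or $-v_l+o(1)$. Every zero of $Y_N$ is therefore close to one of the finitely many points
$$u_I=A^{-1}\sum_{l\in I}v_l.$$
Almost surely no $u_I$ lies on a limiting dividing hyperplane, because the offsets $|s_l|$ have densities given the other marks.

Consider a small fixed ball about an $u_I$ with $|u_I|<M$. There $Y_N$ is continuous and converges uniformly to $\nabla\Phi$, with $\Pi_\delta$ in place of $\Pi$. By (14), its derivative is $A+o(1)$ almost everywhere in that ball. Thus it has exactly one zero there if $\nabla\Phi(u_I)=0$, and none otherwise. Since $A\succ0$, such a zero is a strict local minimizer.

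Let $\delta\to0$ along a sequence. Exclude the countably many $M$ for which a limiting minimizer lies on $|u|=M$ with positive probability. We conclude that the number of local minimizers in $|u|<M$ converges in law to the corresponding number for $\Phi$.

By (15), the probability that $\Phi$ has a local minimizer outside this ball tends to zero as $M\to\infty$. So $Z^0$ is finite, and
$$\rho_{N,z}(Z_N=k)\to\phi(Hz)P(Z^0=k).$$
Taking $\Xi=1_{\{Z_N=k\}}$ in (11) gives $kP(Z_N=k)\to\kappa P(Z^0=k)$. The sequence $Z_N$ is tight by (i), so (iii) follows. □

**Corollary 7.** *Under the assumptions of Theorem 6:*

(i) *If $A\succ0$, then $P(Z\ge1)>0$, even if $x^*$ is a saddle point or a local maximizer of $\Theta$.*

(ii) *If $H\succ0$, then $Z\ge1$ almost surely, and $P(Z=1)=1$ if and only if $A=H$.*

(iii) *If $n=1$ and $H>0$, then $P(Z=k)=(H/A)(1-H/A)^{k-1}$ for $k\ge1$.*

*Proof.* Formula (13) gives $\mathbb EZ=\kappa$, which proves (i). If $H\succ0$, uniform convergence of $\Theta_N$ provides a local minimizer in $X$ with probability tending to one. It is strict by Lemma 5. Since $A\succeq H$, we have $\kappa=1$ exactly when $A=H$. This proves (ii).

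For (iii), $\Phi'$ on $u\ge0$ is a compound Poisson risk process with premium rate $A$ and mean claim amount $A-H$ per unit time. Started at zero, it becomes negative with probability $b=1-H/A$ (see [22]). It then returns to zero continuously. The numbers of positive and negative zeros are thus independent geometric variables, so $P(Z^0=k)=k(1-b)^2b^{k-1}$. Now use (13). □

## 4. Stochastic Vector Variational Inequalities

We take $f=\psi$ and assume that $\pi$ is continuous with compact support. We verify (A1)–(A3) at an arbitrary $x^*\in\operatorname{int}K$. The substitutions $x\mapsto G^{1/2}x$ and $F_j\mapsto G^{-1/2}F_j$ allow us to take $G=I$, and they do not change $\kappa$.

For a set $L$ of constraints with linearly independent normals, let $\mathcal F_L$ be the affine subspace on which they hold with equality. Let $E_L$ be its direction space, $P_L$ the orthogonal projection onto $E_L$, and $e_L(x)=x-\operatorname{Proj}_{\mathcal F_L}x$. If $L\ne\emptyset$, then $|e_L(x)|\ge c$ near $x^*$.

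For a nonempty set $I$ of criteria, fix $j_0\in I$. Let $D$ be the matrix with columns $F_j-F_{j_0}$, $j\in I\setminus\{j_0\}$, and put
$$\Gamma=D^TP_LD,\qquad w=D^T(P_LF_{j_0}+e_L).$$
When $\Gamma$ is invertible, define
$$R_{I,L}=\min_\eta\Big\{\tfrac12|P_L(F_{j_0}+D\eta)|^2+\langle F_{j_0}+D\eta,e_L\rangle-\tfrac12|e_L|^2\Big\}. \tag{16}$$
The minimizer is $\eta=-\Gamma^{-1}w$, so $R_{I,L}$ is rational in $(x,\omega)$. We call these functions *pieces*.

**Lemma 8.** *The function $\psi$ satisfies (A1) and (A2).*

*Proof.* Duality gives
$$\psi=\min_{\xi\in B,\ \lambda\ge0}\Big\{\tfrac12\Big|F_\xi+\sum_l\lambda_l\nu_l\Big|^2+\sum_l\lambda_l\big(b_l-\langle\nu_l,x\rangle\big)\Big\}.$$
Call $(I,L)$ *active* if it is the support of a minimizer whose support is minimal. The columns of $D$ and the normals in $L$ are then linearly independent. Otherwise, moving along a dependence would keep the value constant until a variable vanished. Eliminating $\lambda$ shows that an active pair satisfies
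$$\psi=R_{I,L},\qquad\Gamma\succ0,\qquad|\eta|\le1,\qquad I\subset\mathcal T,\qquad y\in\mathcal F_L.$$
Thus $\psi$ is piecewise rational. By (3), the functions $\varphi_\xi$ have uniformly bounded and uniformly Lipschitz gradients near $x^*$. Hence (A1) holds.

We next prove the tail bound in (A2). At an active pair, differentiating (16) gives $|\nabla_x^2R_{I,L}|\le C(1+|\Gamma^{-1}|)$. Suppose that this Hessian exceeds $t$ at an active point within $1/t$ of $x$. At that point $\lambda_{\min}(\Gamma)\le C/t$ and $w=-\Gamma\eta$. Let $a$ be a unit eigenvector for the least eigenvalue $\sigma^2$ of $\Gamma(x)$. Since $\Gamma$ and $w$ are Lipschitz,
$$\sigma\le Ct^{-1/2},\qquad|\langle a,w(x)\rangle|\le C/t. \tag{17}$$
The pair $(F_{j_0}(x),D(x))$ has a bounded density on a bounded set, so it suffices to estimate the volume of (17). Note that $a$ depends only on $P_LD$. Also, $\sigma\le s$ forces one column of $P_LD$ to lie within $Cs$ of the span of the others.

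If $L\ne\emptyset$, the first condition in (17) has volume $O(t^{-1/2})$. Given $P_LD$ and $F_{j_0}$, the second confines $D^Te_L$ to a slab of width $O(1/t)$. The total volume is $O(t^{-3/2})$.

If $L=\emptyset$, we may assume $|I|\le n$, because $|I|=n+1$ gives $R_{I,L}\equiv0$. Then $\{\sigma\le s\}$ has volume $O(s^2)$. The second condition confines $F_{j_0}$ to a slab of width $O(1/(t\sigma))$. Integration again gives $O(t^{-3/2})$.

It remains to prove almost sure regularity. For almost every $\omega$, all pieces are smooth at $(x^*,\omega)$, and any two that agree there agree on the whole fiber $x=x^*$. It therefore suffices to show that a piece is determined by its restriction to this fiber.

Consider a piece other than the zero pieces just mentioned. By the envelope theorem, its derivative in $Q_j$ is $\xi_j(x^*-y)$, where $\xi$ is the optimal affine combination in (16) and $y\in\mathcal F_L$. Given any $y\in\mathcal F_L\setminus\{x^*\}$ and $j_0\in I$, we can choose $F_{j_0}(x^*)=x^*-y$ and a matrix $D$ with $D^T(x^*-y)=0$ and $P_LD$ injective. Then $\eta=0$, and the derivative in $Q_{j_0}$ equals $x^*-y$. So the restriction is nonzero, and its derivatives determine $I$ and $\mathcal F_L$. These determine the piece. □

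**Lemma 9.** *The function $\psi$ satisfies (A3). If $K=\mathbb R^n$ and $p\le n$, then $\Pi=0$.*

*Proof.* Let $W_L(x)=\operatorname{span}(\mathcal F_L-x)$. On $\operatorname{int}K$ this space has constant dimension $n_L$ and depends smoothly on $x$. Write $F_j^L$ for the projection of $F_j(x)$ onto it. Let $\Sigma_x$ be the set of $\omega$ for which, for some $L$, a family of at most $n_L+1$ points $F_j^L$ is affinely dependent. This is the zero set of a product of Gram determinants.

If $d=0$, then $\psi$ attains its minimum value zero at $x$, so $x$ is not a kink. Suppose that $d\ne0$, and let $\mathcal F_L$ be the affine hull of the smallest face containing $y$. Then $W_L=E_L+\mathbb Rd$, and the points $F_j^L$, $j\in\mathcal T$, lie in a hyperplane of $W_L$.

If two optimal weights differ by $a\ne0$, then $\sum_ja_jF_j$ is orthogonal to both $E_L$ and $d$. The points above are then affinely dependent, and $\omega\in\Sigma_x$. A dependence at $x'$ becomes a dependence at $x$ after one $Q_j$ is changed by $O(|x-x'|)$. This proves the distance bound in (A3).

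Let $\Sigma^0$ consist of the $\omega$ for which one of the following holds at $x^*$.

1. For some $L$, a family of at most $n_L$ points $F_j^L$ is affinely dependent.
2. For some $L$, there are $n_L+2$ points $F_j^L$ in a common hyperplane of $W_L$.
3. We have $\omega\in\Sigma_{x^*}$, and $0$ lies on the boundary of $\operatorname{conv}\{F_j(x^*)\}$ in $\mathbb R^n$.

The first two are rank conditions of codimension at least two. The third also has codimension at least two, since $\Sigma_{x^*}$ is invariant under common translations of the $Q_j$. All three are closed and semialgebraic.

There are no kinks near $(x^*,\omega_0)$ if $\omega_0\notin\Sigma_{x^*}$, so let $\omega_0\in\Sigma_{x^*}\setminus\Sigma^0$. If $d=0$, then $0$ is interior to the convex hull in condition 3, and $\psi$ vanishes nearby.

If $d\ne0$, take $L$ as above. Since condition 2 fails, $|\mathcal T|\le n_L+1$. At nearby points, $\mathcal T$ can only shrink and the smallest face containing $y$ can only grow. Since condition 1 fails, nonuniqueness of the weight at such a point requires
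$$|\mathcal T|=n_L+1,\qquad h(x,\omega)=0,$$
where $h$ is the signed volume of the simplex with vertices $F_j^L$, $j\in\mathcal T$. Any $n_L$ of these vertices are affinely independent, so $\nabla_\omega h\ne0$. When $K=\mathbb R^n$, this case requires $p\ge n+1$, which proves the last assertion.

Finally, let $(I,L')$ be active at points arbitrarily near $(x^*,\omega_0)$. At those points, the $F_j^{L'}$ with $j\in I$ are affinely independent and lie in a hyperplane, so $|I|\le n_{L'}$. They remain independent at $(x^*,\omega_0)$, because condition 1 fails. Their inner products with $d$ are equal, so their projections onto $E_{L'}$ are also affinely independent. Thus $R_{I,L'}$ is smooth at $(x^*,\omega_0)$.

On each side of $\{h=0\}$, the joint gradient of $\psi$ is therefore a continuous selection of finitely many smooth maps. It is Lipschitz there and extends continuously to the boundary. □

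**Theorem 10.** *Let $K$ be a polyhedron with nonempty interior, and let $(M_j,Q_j)_{j\le p}$ have a continuous density with compact support. Then $\Theta=\mathbb E\psi$ is $C^2$ on $\operatorname{int}K$, and the following hold.*

(i) *The conclusions of Theorem 6 and Corollary 7 hold at every nondegenerate critical point in $\operatorname{int}K$.*

(ii) *Let $X$ be a bounded open set with closure in $\operatorname{int}K$. Suppose that $\Theta$ has no critical point on $\partial X$ and only nondegenerate ones in $X$. Then the expected number of strict local minimizers of $\Theta_N$ in $X$ tends to*
$$\sum_{x\in X,\ \nabla\Theta(x)=0}\frac{\det_+\mathbb E\nabla_x^2\psi(x,\omega)}{|\det\nabla^2\Theta(x)|}. \tag{18}$$

(iii) *If $K=\mathbb R^n$, all critical points are nondegenerate, and all $M_j$ are positive definite on the support, then (18) also holds for $X=\mathbb R^n$.*

(iv) *If $K=\mathbb R^n$ and $p\le n$, each term in (18) equals one at a local minimizer of $\Theta$ and zero otherwise.*

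*Proof.* By Lemmas 3, 8, and 9, $\nabla\Theta$ is strictly differentiable at every interior point. Hence $\Theta$ is $C^2$ there.

For (i), only (A4) remains to be checked. Suppose that $\Theta(x^*)=0$. Then $0$ almost surely belongs to $\operatorname{conv}\{F_j(x^*)\}$, and hence almost surely to its interior. This gives $0\preceq H\preceq A=0$, contrary to nondegeneracy. There is therefore a regular $(x^*,\omega^1)$ with $\omega^1\in\Omega\setminus\Sigma_{x^*}$ and $d\ne0$.

For a matrix $S$, add $S(x-x^*)$ to every $F_j$. This leaves $y$ and the optimal weight at $x^*$ unchanged. By (3), it changes $g(x^*,\omega^1)$ by $S^Td$. These vectors fill $\mathbb R^n$, so (A4) holds.

For (ii), remove small balls about the finitely many critical points. On the rest of $\overline X$ we have $|\nabla\Theta|\ge c$. A local minimizer $x$ of $\Theta_N$ satisfies
$$\Theta_N(x+u)\le\Theta_N(x)+\tfrac\Lambda2|u|^2.$$
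Take $u$ of small fixed length in the direction of $\nabla\Theta(x)$. We find that a local minimizer outside the balls forces $|\Theta_N-\Theta|\ge c'$ somewhere in a compact neighborhood of $\overline X$. Hoeffding's inequality on a finite net shows that this has exponentially small probability. Now use (9) and (i).

For (iii), (3) gives $\langle\nabla_x\varphi_\xi,x\rangle=\langle M_\xi x+Q_\xi,M_\xi x\rangle$. This is positive outside a fixed ball, so all critical points of $\Theta$ and local minimizers of $\Theta_N$ lie in that ball. Part (iv) follows from Lemma 9, which gives $A=H$. □

**Example 11.** Let $n\ge2$, $K=[-1,1]^n$, and $G=I$. Let $\zeta$ be a uniformly chosen vertex of $K$. Let $q$ be independent of $\zeta$, with a smooth, rotation invariant, compactly supported density. For $b>2+\max|q|$, set
$$F_1(x)=x-b\zeta+q,\qquad F_2(x)=x-b\zeta-q.$$
Then $y_\xi=\zeta$ for every weight. With $\gamma=\mathbb E|q_1|$, we obtain
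$$\psi=\langle x-b\zeta,x-\zeta\rangle-\tfrac12|x-\zeta|^2-|\langle q,x-\zeta\rangle|,\qquad\Theta=\tfrac12|x|^2-\gamma\,\mathbb E|x-\zeta|+\text{const}.$$
At the critical point $0$, we have $A=I$ and $H=(1-\beta)I$, where $\beta=\gamma(n-1)n^{-3/2}$ can be any positive number.

Add to all the coefficients a small independent perturbation with a continuous, compactly supported density. Theorem 10 then applies, the $M_j$ stay positive definite, and $y_\xi=\zeta$ still holds. As the perturbation shrinks, $A\to I$ and $\Theta$ converges in $C^2$ near $0$, because $q$ has a smooth density. For $\beta\ne1$ we obtain a critical point with $\kappa$ arbitrarily close to $|1-\beta|^{-n}$.

Thus $\beta=1/2$ gives, in the limit, about $2^n$ strict local minimizers on average near one local minimizer of $\Theta$. The choice $\beta=3/2$ gives the same number near a local maximizer. Yet by [3, Theorem 10], the gap function of each single scenario has no spurious stationary point.

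## 5. An Application to $k$-Means Clustering

Let $\pi$ be continuous and positive on a convex body $\Omega\subset\mathbb R^m$, and zero elsewhere. Fix $k\ge2$. For distinct centers $x=(x_1,\dots,x_k)\in\Omega^k$, the Lloyd map replaces each $x_j$ by the centroid of its Voronoi cell $V_j$. Its fixed points are the *centroidal configurations*. Let $T_x$ be its Jacobian at such a point.

A partition of the sample into $k$ nonempty clusters is *Lloyd-stable* if every observation is strictly closer to the mean of its own cluster than to the other means. It is *Hartigan-stable* if, in addition, no transfer of one observation lowers the within-cluster sum of squares. Let $\mathsf L_N$ and $\mathsf H_N$ be the numbers of such partitions.

**Theorem 12.** *Suppose that $\det(I-T_x)\ne0$ at every centroidal configuration. Then there are finitely many of them, and*
$$\mathbb E\mathsf L_N\to\sum_x\frac1{|\det(I-T_x)|},\qquad\mathbb E\mathsf H_N\to\sum_x\frac{e^{-\operatorname{tr}T_x}}{|\det(I-T_x)|}, \tag{19}$$
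*where the sums run over centroidal configurations up to relabeling.*

*Proof.* We first rule out merging centers and vanishing clusters (compare [23]). Consider probability measures on $\Omega$ that converge to $P$ uniformly on intersections of at most $k$ half-spaces. For each, take distinct centers that are the centroids of their Voronoi cells, with cell boundaries of mass zero. Along a subsequence, the centers converge to points $x_j$ and the cells converge to convex sets $V_j\subset\Omega$. First moments over the cells converge too, so $\int_{V_j}(\omega-x_j)\,dP=0$.

If $V_j$ has positive volume, then $x_j$ is interior to it, and no other center has the same limit. For any $l$, the points of $\Omega$ near $x_l$ are assigned to centers tending to $x_l$. One of the corresponding limit cells has positive volume, and it must then be $V_l$. Thus the limit is a centroidal configuration.

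Applied to $P$ itself, this argument shows that the centroidal configurations form a compact set. They are isolated, so there are finitely many. Applied to empirical measures, together with the Vapnik–Chervonenkis inequality, it shows that all stable partitions have their means near these configurations, except with exponentially small probability. The bound (9), whose proof is global, makes that event negligible.

Now let $f=\min_jf_j$ with $f_j=\frac12|x_j-\omega|^2$. Near a centroidal configuration, strict local minimizers of $\Theta_N$ correspond exactly to Lloyd-stable partitions. Conditions (A1) and (A2) are immediate. For (A3), let $\Sigma_x$ be the union of the bisecting hyperplanes, let $\Sigma^0$ be the set of points equidistant from three centers, and take $h=f_j-f_l$. For (A4), choose one point in each cell, away from the bisectors.

The matrix $A$ is block diagonal with blocks $P(V_j)I$. Differentiating $\nabla_{x_j}\Theta=P(V_j)(x_j-\text{centroid of }V_j)$ gives $H=A(I-T_x)$. Theorem 6 now yields the first limit.

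For the second, let $N_j$ be the cluster sizes. Transferring $\omega$ from cluster $j$ to cluster $l$ changes the sum of squares by
$$\frac{N_l}{N_l+1}|\omega-x_l|^2-\frac{N_j}{N_j-1}|\omega-x_j|^2=\frac2N\Big(t-\tfrac12\langle v,A^{-1}v\rangle+o(1)\Big),$$
where $t=N(f_l-f_j)$ and $v=\nabla_x(f_j-f_l)$. Here we used $N_j/N\to P(V_j)$, which holds in $\rho_{N,z}$-measure by (14).

Only observations with a kink within $O(1/N)$ of $x$ can give an improvement. Their marks $(v,t)$ converge to the Poisson process in (12), as in the proof of Theorem 6. The limiting probability that no transfer helps is therefore
$$\exp\Big(-\tfrac12\int\langle v,A^{-1}v\rangle\,d\Pi\Big)=\exp\big(-\operatorname{tr}A^{-1}(A-H)\big)=e^{-\operatorname{tr}T_x}.$$
Taking $\Xi$ in (11) to be the indicator of Hartigan stability gives the second limit. □

**Example 13.** For the uniform distribution on an interval, the only centroidal configuration has $k$ equal cells. The matrix $4(I-T_x)$ is tridiagonal, with diagonal $(3,2,\dots,2,3)$ and off-diagonal entries $-1$. Its determinant is $4k$, and $\operatorname{tr}T_x=(k-1)/2$. Hence
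$$\lim_{N\to\infty}\mathbb E\mathsf L_N=\frac{4^{k-1}}k,\qquad\lim_{N\to\infty}\mathbb E\mathsf H_N=\frac1k\Big(\frac4{\sqrt e}\Big)^{k-1}.$$
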